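# The price of an unknown design in regression models with weakly dependent data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation at a point of a $\beta$-Hölder regression function on $\mathbb R^d$, with Gaussian noise independent of the design. The price of an unknown design is the smallest factor within which one estimator can match, for every law in a class, the minimax mean squared error of an oracle that knows this law. We determine the price, up to a factor $(\log n)^5$, for the class of all designs, stationary or not, whose strong mixing coefficients satisfy $\alpha_k\le e^{-k/\tau}$. It is bounded if $d=1$ or $\beta\le1$. Otherwise it is an explicit piecewise power of $n$ and $\tau\ge1$, for instance $\min(\tau^{1/6},n^{1/7})$ when $\beta=d=2$. One estimator attains these orders up to logarithms without using $\beta$, $\tau$ or the design law.

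For $d\ge2$ and $\beta>1$ the obstruction persists among strictly stationary designs with a density. The price diverges under every positive bound on the mixing coefficients, and it is at least a power of $n$ under every polynomial bound. We find its exact exponent when the polynomial decay is slow enough. No lower bound on the design density is assumed, and the hard designs concentrate near a hyperplane.

## 1 Introduction

This article concerns the pointwise estimation of $r$ in the model $Y_i=r(X_i)+\varepsilon_i$, when the explanatory variables are weakly dependent and their law is unknown. We ask how much accuracy is lost by not knowing that law.

The question comes from two articles of Bertin, Fermín and Padrino on univariate, geometrically mixing designs. In [3] the design density $g$ is known, and the rate is governed by the smoothness of $r$. In [4] it is unknown, and a quotient of two kernel estimators, as in Comte and Marie [7], attains a rate governed by the smaller of the smoothness indices of $rg$ and $g$. These results leave open whether an unknown dependent design can cause a loss that no estimator avoids.

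Several results suggest that it cannot. Local polynomials adapt to regular design densities (Fan [10]) and to regularly varying degenerate ones (Gaïffas [11]). Guerre [14] and Delattre and Gaïffas [8] obtain random rates under very general sampling. Donoho [9] determines the risk up to a constant for a fixed design. Pathak, Wainwright and Xiao [18] treat general random designs for elliptical classes. To our knowledge, no earlier work compares one estimator with the Hölder minimax risk of each individual dependent design law.

In other problems, knowledge of the design does help. This is so for average treatment effects (Robins and Ritov [19]), and the covariate law also affects the rates for conditional treatment effects [15, 16]. Ben-David, Lu and Pál [2] introduced a law-by-law comparison of the kind used here, in classification.

We keep the mixing hypothesis of [4], written as $\alpha_k\le e^{-k/\tau}$. We drop the other hypotheses on the design and allow any dimension. Our contribution has three parts.

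1. If $d=1$ or $\beta\le1$, the price is bounded, whatever the dependence (Theorem 1).
2. If $d\ge2$ and $\beta>1$, we determine the price up to logarithms for all $n$ and $\tau$ (Theorem 3). This is the main result. When $\beta\ge(d-1)/2$, any polynomial loss is due to dependence alone. The upper bound is an oracle inequality that holds for every design law (Theorem 2).
3. If $d\ge2$ and $\beta>1$, stationarity does not remove the loss. No positive mixing rate, however fast, gives a bounded price (Theorem 4).

The exact order in Theorem 3 is for designs that need not be identically distributed. For stationary designs, our polynomial exponents match under slow polynomial mixing but not in general.

Section 2 describes the model, Section 3 the estimator and Section 4 the results. The proofs are in the appendices.

## 2 Model

We observe
$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\quad n\ge2.$$
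The design $\mathbb X=(X_1,\dots,X_n)$ has an arbitrary law $P$ on $(\mathbb R^d)^n$. The $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of $\mathbb X$. We estimate $r(x)$ at a fixed point $x$.

**Definition 1 (Hölder class).** Let $\ell$ be the largest integer strictly below $\beta>0$. The class $\Sigma(\beta,L)$ consists of the functions with $\|f\|_\beta\le L$, where
$$\|f\|_\beta=\max\Big\{\max_{0\le j\le\ell}\sup_y\|\nabla^jf(y)\|,\ \sup_{0<|y-z|\le1}\frac{\|\nabla^\ell f(y)-\nabla^\ell f(z)\|}{|y-z|^{\beta-\ell}}\Big\}.$$
Derivatives are measured in operator norm, so these classes decrease as $\beta$ increases.

The maximal risk of an estimator and the risk of the oracle are
$$R(\tilde r,P)=\sup_{r\in\Sigma(\beta,L)}\mathbb E(\tilde r-r(x))^2,\qquad R^*(P)=\inf_{\tilde r}R(\tilde r,P).$$
The estimators in the infimum may depend on $P$.

**Definition 2 (Price).** For a set $\mathcal P$ of design laws,
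$$\rho_n(\mathcal P)=\inf_{\tilde r}\sup_{P\in\mathcal P}\frac{R(\tilde r,P)}{R^*(P)}\ \ge1.$$

Let $\alpha_k$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over all $i$, $A\in\sigma(X_j,j\le i)$ and $B\in\sigma(X_j,j\ge i+k)$. We always have $\alpha_k\le1/4$, and $\alpha_k=0$ for $k\ge n$ in a sample of size $n$. For $\tau\ge1$, let $\mathcal L(\tau)$ be the set of laws that satisfy

$(H_\tau)$ $\qquad\alpha_k\le e^{-k/\tau}$ for all $k\ge1$.

This is hypothesis $(H_3)$ of [4] with $a=e^{-1/\tau}$. The mixing time $\tau$ may depend on $n$.

**Example.** Suppose that the design consists of independent groups of at most $\tau$ consecutive points, each group having an arbitrary law. Then $(H_\tau)$ holds, because $1/4<e^{-1}$. In particular, $\mathcal L(n)$ contains every law.

## 3 Statistical Procedure

The procedure uses $\sigma$ and $L$. Write $\|f\|_{\mathbb X}^2=\sum_if(X_i)^2$. For a convex, symmetric, uniformly bounded class $\mathcal F$ and $w\in\mathbb R^n$, put
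$$\omega(\mathcal F)=\sup\{f(x):f\in\mathcal F,\ \|f\|_{\mathbb X}\le\sigma\},\qquad b(w)=\sup_{f\in\mathcal F}\Big|f(x)-\sum_iw_if(X_i)\Big|.$$
As in Donoho [9], let $\hat r_{\mathcal F}=\sum_iw_iY_i$, where $w$ is the unique minimizer of $b(w)^2+\sigma^2|w|^2$. For $\mathcal F=\Sigma(\beta,L)$ we write $\hat r^{\beta}$ and $\omega_\beta$. Constant functions show that
$$\min(L,\sigma/\sqrt n)\le\omega_\beta\le L.$$

**Selection procedure.** Let $v_j=2^{1-j}L$ for $j\ge0$. Let $\mathcal F_j$ be the union of the classes $\Sigma(\beta,L)$ with $\omega_\beta<v_j$. It is convex because the classes are nested. Only $O(\log n)$ indices give a nonempty $\mathcal F_j$. For these, set
$$\hat r_j=\hat r_{\mathcal F_j},\qquad V(j)=2(1+2\sqrt{\log n})\,v_j,\qquad A(j)=\max_{i\le j}\{|\hat r_j-\hat r_i|-V(i)\}_+.$$
Following Lepski [17] and Goldenshluger and Lepski [13], let $\hat\jmath$ be the first minimizer of $A(j)+V(j)$. See Cai and Low [6] for adaptation over convex classes in general. Our estimator $\hat r$ is $\hat r_{\hat\jmath}$ truncated to $[-L,L]$.

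## 4 Results

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that depend only on $\beta,d,L,\sigma$, and on $\theta$ where it appears.

### 4.1 Risk given the design

**Proposition 1.** For every $\beta>0$ and $r\in\Sigma(\beta,L)$,
$$\mathbb E[(\hat r^{\beta}-r(x))^2\mid\mathbb X]\le\omega_\beta^2,\qquad\mathbb E[(\hat r-r(x))^2\mid\mathbb X]\lesssim\omega_\beta^2\log n.$$

This is standard, and a proof is in Appendix B.1. The difficulty is to compare $\mathbb E\omega_\beta^2$ with $R^*(P)$. In the first quantity the worst function is chosen after the design is drawn. In the second it is chosen before.

### 4.2 Oracle inequalities

**Theorem 1.** Assume that $d=1$ or $\beta\le1$. For every design law $P$,
$$R^*(P)\asymp R(\hat r^\beta,P)\asymp\mathbb E\omega_\beta^2,\qquad R(\hat r,P)\lesssim R^*(P)\log n.$$
In particular, $\rho_n(\mathcal P)\lesssim1$ for every $\mathcal P$.

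So in the univariate setting of [3, 4], knowing the design law never improves the order of the minimax risk.

For $d\ge2$ and $\beta>1$, define
$$\mu=\frac{2\beta-1}{\beta-1},\qquad\lambda=\frac{2\beta}{d-1},\qquad\kappa=\frac1{\mu+\lambda},$$
and
$$\Pi(n,\tau)=\begin{cases}\min\big\{n^\kappa,\ \tau^{1/(\mu+\lambda-1)}\big\}&\text{if }\lambda\ge1,\\[4pt]\min\big\{n^\kappa,\ (\tau^\lambda n^{1-\lambda})^{1/\mu}\big\}&\text{if }\lambda<1.\end{cases}$$

**Theorem 2 (Oracle inequality).** Assume that $d\ge2$ and $\beta>1$. There is $c_0=c_0(\beta,d)$ such that, for every design law $P$ and every integer $M\ge1$ with $\alpha_M\le n^{-c_0}$,
$$R(\hat r,P)\lesssim\Pi(n,M)\,(\log n)^4\,R^*(P).$$
The choice $M=n$ is always allowed and gives $\Pi(n,M)=n^\kappa$.

Theorems 1 and 2 are proved in Appendices B.2 and B.3.

### 4.3 The price of an unknown design

**Theorem 3 (Main result).** Assume that $d\ge2$ and $\beta>1$. Uniformly in $n\ge2$ and $\tau\ge1$,
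$$\Pi(n,\tau)\ \lesssim\ \rho_n(\mathcal L(\tau))\ \lesssim\ \Pi(n,\tau)\,(\log n)^5.$$
The estimator $\hat r$ attains the upper bound. The lower bound still holds if the laws are required to have a density.

**Remark 1.** The estimators in the lower bound may know $\beta$, so this loss is distinct from the cost of adapting to smoothness. For $\beta=2$, the function $\Pi$ equals $\min(\tau^{1/6},n^{1/7})$ when $d=2$ and $\min(\tau^{1/4},n^{1/5})$ when $d=3$.

**Remark 2.** The hard designs depend on $n$ and do not have a density bounded below near $x$. They lie in a thin slab, and estimating $r(x)$ requires the derivative of $r$ across the slab. At some sites the position across the slab is random, and at others it is fixed. The oracle knows which sites are randomized and averages over them. Without this knowledge, the derivative is confounded with small oscillations of $r$ along the slab. Dependence makes this worse: it allows fewer sites with more observations each, which leaves room for larger oscillations.

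### 4.4 Stationary designs

Let $(a_k)$ be a nonincreasing sequence in $(0,1]$. Let $\mathcal S$ be the set of laws of $n$ consecutive terms of a strictly stationary sequence that has a marginal density and satisfies $\alpha_k\le a_k$ for all $k\ge1$. Put $\beta'=\min(\beta,2)$ and
$$\theta_0=1-\frac{\kappa\beta'}{\beta'-1}\in(0,1).$$

**Theorem 4.** Assume that $d\ge2$ and $\beta>1$.

1. For every fixed sequence $(a_k)$, $\rho_n(\mathcal S)\to\infty$.
2. If $a_k=e^{-k/\tau}$ with $\tau\ge1$, then
$$\Pi(n,\tau)^{\mu\kappa}+(\log n)^{1/(\mu+2\lambda-1)}\lesssim\rho_n(\mathcal S)\lesssim\Pi(n,\tau)(\log n)^5.$$
3. If $a_k=k^{-\theta}$ with $\theta>0$, then $\rho_n(\mathcal S)\gtrsim n^{1/((1+\theta)(\mu+2\lambda))}$. If moreover $\lambda\ge1$, then $\rho_n(\mathcal S)\lesssim n^{c_0/\theta}(\log n)^4$.
4. If $a_k=k^{-\theta}$ with $0<\theta\le\theta_0$, then $n^\kappa\lesssim\rho_n(\mathcal S)\lesssim n^\kappa(\log n)^4$.

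Theorems 3 and 4 are proved in Appendix C.

**Remark 3.** For $\beta=d=2$, part 4 gives the exponent $1/7$ for all $\theta\le5/7$. We do not determine the exact stationary price in parts 2 and 3, and the powers of $\log n$ are not optimized.

## Appendix A. Technical Results

### A.1 Notation

In Appendices A and B we take $x=0$. We write $D=d-1$. A dyadic number is a number $2^{-i}$ with $i\ge0$.

Fix a smooth function $\chi:\mathbb R^d\to[0,1]$ that equals 1 for $|y|\le1/2$ and is supported in $|y|<1$. Put $\chi_t=\chi(\cdot/t)$. For $h\le1$, put $\psi^{[h]}=h^\beta\psi(\cdot/h)$, so that $\|\psi^{[h]}\|_\beta\le2\|\psi\|_\beta$.

Let $\mathcal N$ be the class of $F\in C^\ell(\mathbb R^d)$ such that
$$\|\nabla^\ell F(y)-\nabla^\ell F(z)\|\le2|y-z|^{\beta-\ell}\ \text{ for all }y,z,\qquad2^{-\beta}\le\max_{j\le\ell}\|\nabla^jF(0)\|\le1.$$
On bounded sets, the derivatives of order at most $\ell$ of these functions are uniformly bounded and equicontinuous.

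A *dictionary* is a finite nonrandom family $(\psi_j)$ such that $\sum_j\xi_j\psi_j\in\Sigma(\beta,L)$ whenever all $|\xi_j|\le1$. It may depend on $P$.

### A.2 Statements of technical results

**Lemma 1.** For a dictionary $(\psi_j)$, put $f_c=\sum_jc_j\psi_j$ and
$$\Gamma(\mathbb X)=\sup_{c\ne0}\frac{f_c(0)^2}{\pi^2|c|^2+\sigma^{-2}\|f_c\|_{\mathbb X}^2}.$$
Then $R^*(P)\ge\mathbb E\,\Gamma(\mathbb X)$. In particular, $R^*(P)\gtrsim1/n$.

**Lemma 2.** There is a nonrandom set $\mathcal H$ of $O(\log n)$ dyadic numbers with the following property. For every $\mathbb X$ there are $h\in\mathcal H$ and $F\in\mathcal N$ such that
$$\|F^{[h]}\|_{\mathbb X}\le1,\qquad F^{[h]}(0)\gtrsim\omega_\beta.$$

The next lemma says that a function of $\mathcal N$ can be small only on a set that behaves like a hypersurface. It is in the spirit of the bounds on zero sets of Yomdin [20] and Bär [5].

**Lemma 3.** Let $d\ge2$. There is $t_0\in(0,1]$ such that, for $F\in\mathcal N$ and $0<u\le t\le t_0$, the set
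$$Z_u=\{y\in[-t,t)^d:|F(y)|\le u^\beta\}$$
can be covered by $O((t/u)^D)$ closed balls of radius $2u$.

**Lemma 4.** Let $N$ be the number of design points in a fixed Borel set. For every integer $M\ge1$ and every $z>0$, with probability at least $1-4e^{-z}-4n\alpha_M$,
$$\mathbb EN\le2N+4Mz\qquad\text{and}\qquad N\le2\,\mathbb EN+2Mz.$$

**Lemma 5.** Assume that $d=1$ or $\beta\le1$. There is $t_1>0$ such that, for every $F\in\mathcal N$ and every finite set $E\subset\{|y|\le t_1\}$, some polynomial $p$ of degree at most $\ell$, with coefficients $O(1)$, satisfies $p(0)=F(0)$ and $|p|\lesssim|F|$ on $E$.

### A.3 Proofs of technical results

**Proof of Lemma 1.** This is the van Trees inequality [12], applied given $\mathbb X$. Take $r=\sum_j\xi_j\psi_j$, where the $\xi_j$ are i.i.d. with density $\cos^2(\pi u/2)$ on $[-1,1]$ and independent of $\mathbb X$. We may assume that the estimator $\tilde r$ is bounded.

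Fix $\mathbb X$ and $c$. Let $S$ be the derivative, with respect to $\xi$ in the direction $c$, of the log joint density of $(\xi,Y)$. Integration by parts gives
$$\mathbb E[(\tilde r-r(0))S\mid\mathbb X]=f_c(0).$$
Also $\mathbb E[S^2\mid\mathbb X]=\pi^2|c|^2+\sigma^{-2}\|f_c\|^2_{\mathbb X}$. Apply the Cauchy–Schwarz inequality, take the supremum over $c$ and integrate over $\mathbb X$. The last claim follows from the dictionary that consists of the constant $L$. ∎

**Proof of Lemma 2.** Dividing a nearly extremal function by $\max(L,\sigma)$ gives $f$ with $\|f\|_\beta\le1$, $\|f\|_{\mathbb X}\le1$ and $f(0)\gtrsim\omega_\beta\gtrsim n^{-1/2}$. Let $h$ be the smallest dyadic number such that $\|\nabla^jf(0)\|\le h^{\beta-j}$ for all $j\le\ell$. Then $h^\beta\gtrsim n^{-1/2}$. By minimality of $h$, the function $F=h^{-\beta}f(h\,\cdot)$ belongs to $\mathcal N$. ∎

**Proof of Lemma 3.** Choose $j\le\ell$ with $\|\nabla^jF(0)\|\ge2^{-\beta}$. If $j=0$, then $Z_u$ is empty for small $t_0$. Assume that $j\ge1$.

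*Good directions.* A nonzero polynomial of degree at most $\ell$ vanishes on at most a fraction $\ell/(2\ell+1)<1/2$ of the grid $V_0=\{1,\dots,2\ell+1\}^d$. By compactness there is $c>0$, independent of $F$, such that
$$V=\{v\in V_0:|\partial_v^jF(0)|\ge c\}$$
contains more than half of $V_0$. Hence no nonzero polynomial of degree at most $\ell$ vanishes on all of $V$.

For small $t_0$ and $v\in V$, the function $\partial_v^jF$ has no zero in the ball $W=\{|y|\le(\sqrt d+1)t\}$. By Rolle's theorem, for $i<j$, the function $\partial_v^iF$ has at most $\ell$ zeros in $W$ on each line parallel to $v$.

*Sign changes.* Let $\mathcal K$ be the compact set of polynomials $p$ of degree at most $j$ with $p(0)=0$ and $\max_i\|\nabla^ip(0)\|=1$. For $p\in\mathcal K$, let $i+1$ be the degree of its lowest nonzero homogeneous part. Choose $v\in V$ at which that part does not vanish. Then $\partial_v^ip(0)=0$ and $\partial_v^{i+1}p(0)\neq0$.

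So, for some small $a,\eta>0$, the function $\partial_v^ip$ has strictly opposite signs on the closed balls of radius $\eta$ centred at $\pm av$, and these lie inside the unit ball. The same is true of every function close enough to $p$ in $C^j$ of the unit ball. Since $\mathcal K$ is compact and there are finitely many possible $V$, both $\eta$ and the required closeness can be chosen uniformly.

For $y\in Z_u$, put
$$H(z)=F(y+uz)\big/\max_{i\le j}u^i\|\nabla^iF(y)\|.$$
The denominator is $\gtrsim u^j$. Thus $|H(0)|\lesssim u^{\beta-j}$, and by Taylor's formula $H$ is within $O(u^{\beta-\ell})$ of $\mathcal K$ in $C^j$. For small $t_0$ we obtain $v\in V$ and $i<j$ with this property: every line parallel to $v$ that passes within $\eta u$ of $y$ contains a zero of $\partial_v^iF$ within $u$ of $y$.

*Counting.* Take a maximal set of points of $Z_u$ at mutual distances greater than $2u$. Consider the points assigned to one pair $(v,i)$, and project them on $v^\perp$. The $D$-dimensional discs of radius $\eta u$ about the projections cover no point more than $\ell$ times, and they lie in the projection of $W$. There are therefore $O((t/u)^D)$ such points. Sum over $(v,i)$ and use maximality. ∎

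**Proof of Lemma 4.** Cut $\{1,\dots,n\}$ into consecutive blocks of length $M$, the last one possibly shorter. Let $Z_1,Z_2,\dots$ be the counts in the odd blocks, with sum $S$. Let $S^*$ be a sum of independent variables with the same marginal laws.

Replace the $Z_j$ by their independent copies one at a time, starting from the last. Each replacement changes the probability of an event concerning the sum by
$$\sum_k\operatorname{cov}\big(g(Z_1+\dots+Z_{j-1}+k),\mathbf 1_{Z_j=k}\big),$$
for some function $g$ with values in $[0,1]$. Each covariance is at most $\alpha_M$ in absolute value. So the laws of $S$ and $S^*$ are within $2n\alpha_M$ in total variation.

For $\zeta\in[0,1]$ we have $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$ and $\mathbb Ee^{\zeta}\le e^{2\mathbb E\zeta}$. Apply this to $Z_j/M$. By Markov's inequality, the events $\{\mathbb ES>2S^*+2Mz\}$ and $\{S^*>2\mathbb ES+Mz\}$ each have probability at most $e^{-z}$. The even blocks are treated in the same way. ∎

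**Proof of Lemma 5.** Choose $j\le\ell$ with $\|\nabla^jF(0)\|\ge2^{-\beta}$, and choose $t_1$ so that $\|\nabla^jF\|\asymp1$ on $|y|\le t_1$. If $j=0$, take $p=F(0)$. This covers $\beta\le1$.

Now let $d=1$ and $j\ge1$. Add $\ell+1$ fixed nonzero points to $E$, so that the bound on the coefficients will follow from $|p|\lesssim|F|$ on $E$. The polynomials of degree at most $j$ with $p(0)=F(0)$ form an affine space of dimension $j$. By Helly's theorem, it suffices to treat $j+1$ distinct nonzero points $y_1,\dots,y_{j+1}$.

Put $y_0=0$. All divided differences of $F$ of order $j$ have modulus $\asymp1$. Since
$$F[y_1,\dots,y_{j+1}]=\sum_{k\ge1}\frac{F(y_k)}{\prod_{i\ge1,\,i\ne k}(y_k-y_i)},$$
some $k\ge1$ satisfies $|F(y_k)|\gtrsim\prod_{i\ge1,\,i\ne k}|y_k-y_i|$.

Let $p$ interpolate $F$ at the points $y_i$ with $0\le i\le j+1$ and $i\ne k$. The recursion for divided differences gives $|F[y_0,\dots,y_{j+1}]|\lesssim1/\operatorname{diam}\{y_0,\dots,y_{j+1}\}\le1/|y_k|$. Therefore
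$$|F(y_k)-p(y_k)|=|F[y_0,\dots,y_{j+1}]|\prod_{i\ge0,\,i\ne k}|y_k-y_i|\lesssim|F(y_k)|.\qquad∎$$

## Appendix B. Properties of the estimator and oracle inequalities

### B.1 Proof of Proposition 1

Write $f(\mathbb X)=(f(X_i))_i$. The function $z\mapsto\sup\{f(0):f\in\mathcal F,\ |f(\mathbb X)-z|\le\sigma\}$ is concave and finite near 0. Let $w$ be a supergradient at 0. For $f\in\mathcal F$, take $z=f(\mathbb X)-\sigma w/|w|$, or $z=f(\mathbb X)$ if $w=0$. This gives
$$f(0)-\langle w,f(\mathbb X)\rangle+\sigma|w|\le\omega(\mathcal F).$$
By symmetry, $b(w)+\sigma|w|\le\omega(\mathcal F)$. So $\hat r_{\mathcal F}$ has conditional risk at most $\omega(\mathcal F)^2$ on $\mathcal F$, which proves the first claim.

Let $j^*$ be the largest $j$ with $\omega_\beta<v_j$, so that $v_{j^*}\le2\omega_\beta$. For $i\le j^*$ we have $r\in\mathcal F_i$ and $\omega(\mathcal F_i)\le v_i$. Outside an event of conditional probability $O(n^{-2}\log n)$, we therefore have $|\hat r_i-r(0)|\le V(i)/2$ for all $i\le j^*$.

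Then $A(j^*)=0$, so $A(\hat\jmath)+V(\hat\jmath)\le V(j^*)$. Hence $\hat\jmath\ge j^*$ and $|\hat r_{\hat\jmath}-\hat r_{j^*}|\le2V(j^*)$. The exceptional event contributes $O(1/n)\lesssim\omega_\beta^2$, because $\hat r$ is bounded. ∎

### B.2 Proof of Theorem 1

Consider the functions $(y^\gamma\chi_{t_1})^{[h]}$ for $h\in\mathcal H$ and multi-indices $|\gamma|\le\ell$. Take any combination of them with coefficients in $[-1,1]$.

Its derivatives of order $j\le\ell$ are $O(\sum_hh^{\beta-j})=O(1)$. The derivative of order $\ell+1$ of a term at scale $h$ vanishes unless $|y|\asymp h$. So this derivative of the combination is $O(|y|^{\beta-\ell-1})$. Integrating along segments shows that the combination has norm $O(1)$. After multiplication by a small constant, the family is a dictionary.

Given $\mathbb X$, take $h$ and $F$ from Lemma 2. Apply Lemma 5 to the points $X_i/h$ of norm at most $t_1$. The function $f=(p\chi_{t_1})^{[h]}$ has coefficient vector $O(1)$ in the dictionary, and it satisfies $\|f\|_{\mathbb X}\lesssim1$ and $f(0)\gtrsim\omega_\beta$. Lemma 1 gives $R^*(P)\gtrsim\mathbb E\omega_\beta^2$. Proposition 1 completes the proof. ∎

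### B.3 Proof of Theorem 2

Write $\Pi=\Pi(n,M)$. By Proposition 1, it suffices to show that
$$\mathbb E\omega_\beta^2\lesssim\Pi(\log n)^3R^*(P).\tag{1}$$

We build a dictionary that can imitate the random function $F$ of Lemma 2. Its coarse elements do not depend on $P$, and Lemma 3 shows that few of them are needed. Its fine elements are fitted to the mean design measure, and mixing shows that they also fit the sample.

**Step 1: scales.** Choose dyadic $s\le t\le t_0$ with
$$t^{2-2\beta}\asymp\Pi,\qquad\Pi\le(t/s)^D\lesssim\Pi.$$
For every $K\ge\Pi$ we have $\min(MK,n)\le\Pi^\mu K^\lambda$. This is immediate if $\Pi^{\mu+\lambda}=n$, or if $\lambda\ge1$ and $\Pi^{\mu+\lambda-1}=M$. In the remaining case, use $\min(MK,n)\le(MK)^\lambda n^{1-\lambda}$.

With $K=(t/u)^D$ we have $u^{2\beta}=t^{2\beta}K^{-\lambda}\asymp\Pi^{1-\mu}K^{-\lambda}$. Therefore
$$u^{2\beta}\min\{M(t/u)^D,n\}\lesssim\Pi\qquad\text{for all }u\le s.\tag{2}$$

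**Step 2: the dictionary.** Fix $h\in\mathcal H$. Let $N=\sum_i\delta_{X_i/h}$ and $\nu=\mathbb EN$, and write $N(f)=\int f\,dN$ and $\nu(f)=\int f\,d\nu$. Put $I=[-t,t)^d$.

Take a smooth $\varphi\ge0$, supported in $(-1,1)^d$, whose integer translates sum to 1. For $k\in\mathbb Z^d$, put
$$\varphi_{u,k}=\varphi(\cdot/u-k),\qquad Q_{u,k}=u(k+[-1,1]^d).$$
Let $T_{u,k}F$ be the Taylor polynomial of degree $\ell$ of $F$ at $uk$.

For each $k$ such that $Q_{s,k}$ meets $I$, and each power of two $a\in[1,2n]$, define
$$\mathcal N_{k,a}=\Big\{g\in\mathcal N:\int_{Q_{s,k}\cap I}\min(g^2,s^{2\beta})\,d\nu\le a\Big\}.$$
The set $T_{s,k}\mathcal N_{k,a}$ is bounded in a space of fixed dimension. Choose functions $g_{k,a,j}\in\mathcal N_{k,a}$ whose Taylor polynomials form a basis of its span, with absolute determinant at least half the supremum. There are $O(1)$ of them, and none if the span is trivial. By Cramer's rule, every element of $T_{s,k}\mathcal N_{k,a}$ is a combination of the $T_{s,k}g_{k,a,j}$ with coefficients in $[-2,2]$. This is the barycentric spanner construction [1]. Put
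$$\Phi_{k,a}=\mathbf 1_{Q_{s,k}\cap I}\sum_j\min(g_{k,a,j}^2,s^{2\beta}).$$
Then $\Phi_{k,a}\lesssim s^{2\beta}$ and $\nu(\Phi_{k,a})\lesssim a$.

Consider the following layers of functions, where $c$ is a small constant.

- (a) For each dyadic $v\ge ct$: the function $v^\beta\chi_v$.
- (b) For each dyadic $u\in[s,t]$: the nonzero functions $\chi_t\,\varphi_{u,k}\,\varphi_{2u,k'}\,u^\beta(y/u-k)^\gamma$ with $|\gamma|\le\ell$.
- (c) For each $a$: the functions $\chi_t\,\varphi_{s,k}\,(g_{k,a,j}-T_{s,k}g_{k,a,j})$.

Each function has norm $O(1)$. For (c), this holds because the derivatives of order $i\le\ell$ of the Taylor remainder are $O(s^{\beta-i})$ on $Q_{s,k}$, and its derivative of order $\ell$ has Hölder constant at most 2. Within a layer the supports have bounded overlap, and there are $O(\log n)$ layers.

Apply $\psi\mapsto\psi^{[h]}$ and multiply by a small multiple of $1/\log n$. The result is a dictionary. Let $\Gamma_h$ be the associated quantity in Lemma 1.

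**Step 3: a good event.** Let $Q\subset I$ be a half-open dyadic cube of side $u\ge1/n$. Rounding Taylor coefficients to multiples of $u^\beta$ gives a fixed family of $n^{O(1)}$ polynomials with this property: every $F\in\mathcal N$ is within $C_1u^\beta$ of one of them on $Q$.

For every $h\in\mathcal H$, list the following sets:

- the cubes $Q$ just described;
- the sets $Q\cap\{|p|>(C_1+1)u^\beta\}$, with $p$ in the family attached to $Q$;
- the sets $\{\Phi_{k,a}>vs^{2\beta}\}$, with $v\ge1/(2n)$ dyadic.

The list is nonrandom. Since $\Pi\le n$, it has $O(n^{c_1})$ members for some $c_1=c_1(\beta,d)$. Take $c_0=c_1+2$ and apply Lemma 4 with $z=(c_1+1)\log n$. There is an event $\Omega$, with $\mathbb P(\Omega^c)\lesssim1/n$, on which all listed sets satisfy
$$\nu(E)\lesssim N(E)+M\log n,\qquad N(E)\lesssim\nu(E)+M\log n.\tag{3}$$
Summing over the level sets of $\Phi_{k,a}$ gives
$$N(\Phi_{k,a})\lesssim a+s^{2\beta}M\log n.\tag{4}$$

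From now on, fix a design in $\Omega$ and take $h$ and $F$ from Lemma 2.

**Step 4: $F$ is small under the mean measure.** Fix a dyadic $u\in[1/n,s]$. Start from the $2^d$ cubes of side $t$ that make up $I$, and subdivide a cube of side $v>u$ whenever it meets $Z_v$. By Lemma 3, the resulting partition has $O((t/u)^D)$ cubes.

On a final cube of side $v>u$ we have $|F|>u^\beta$, and we keep the whole cube. On a final cube of side $u$ we keep the listed set defined by a polynomial that approximates $F$. The union $E$ of the kept sets satisfies
$$I\cap\{|F|>C_2u^\beta\}\subset E\subset\{|F|>u^\beta\},\qquad C_2=2C_1+1.$$
By (3), and since $\nu$ has total mass $n$,
$$\nu\big(I\cap\{|F|>C_2u^\beta\}\big)\lesssim N\big(\{|F|>u^\beta\}\big)+\min\{M(t/u)^D,n\}\log n.$$
Multiply by $u^{2\beta}$ and sum over $u$. The points where $\min(|F|,s^\beta)\lesssim n^{-\beta}$ contribute $O(1)$ to the integral below. So (2) gives
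$$\int_I\min(F^2,s^{2\beta})\,d\nu\lesssim N(F^2)+\Pi(\log n)^2.\tag{5}$$

**Step 5: imitating $F$.** We claim that some combination $G$ of the functions (a)–(c), with squared coefficients summing to $O(\Pi)$, satisfies
$$G(0)=F(0),\qquad N(G^2)\lesssim N(F^2)+\Pi(\log n)^2.\tag{6}$$

Suppose first that $F(0)>t$. Since $F$ is Lipschitz near 0, we have $F\ge F(0)/2$ on a ball about 0 of dyadic radius $v\asymp F(0)$. Take $G=F(0)\chi_v$. Then $|G|\le2|F|$, and the coefficient is $F(0)v^{-\beta}\lesssim t^{1-\beta}\lesssim\sqrt\Pi$.

Suppose now that $0<F(0)\le t$. Let $\mathcal A_u$ be the set of $k$ such that $Q_{u,k}$ meets $Z_u$. By Lemma 3, $|\mathcal A_u|\lesssim(t/u)^D$.

For $k\in\mathcal A_s$, let $a(k)$ be the smallest $a$ with $F\in\mathcal N_{k,a}$. Let $F_k$ be a combination of the $g_{k,a(k),j}$, with coefficients in $[-2,2]$, such that $T_{s,k}F_k=T_{s,k}F$. Then $|F_k-F|\lesssim s^\beta$ on $Q_{s,k}$. Define $G=\chi_t(G_1+G_2+G_3)$, where
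$$G_1=\sum_k\varphi_{t,k}T_{t,k}F,\qquad G_3=\sum_{k\in\mathcal A_s}\varphi_{s,k}(F_k-T_{s,k}F),$$
$$G_2=\sum_{\substack{s\le u<t\\u\text{ dyadic}}}\ \sum_{k\in\mathcal A_u}\sum_{k'}\varphi_{u,k}\,\varphi_{2u,k'}\,(T_{u,k}F-T_{2u,k'}F).$$

*Coefficients.* We have $|F|\lesssim t$ at distance $O(t)$ from 0. So $\chi_tG_1$ uses $O(1)$ functions of layer (b) with $u=t$, with coefficients $O(t^{1-\beta})$. In each nonzero term of $G_2$, the polynomial is $O(u^\beta)$ on $Q_{u,k}$. So $\chi_tG_2$ and $\chi_tG_3$ use $O((t/s)^D)$ functions with bounded coefficients. The squared coefficients therefore sum to $O(\Pi)$.

*Value at 0.* Only $k=k'=0$ contribute at the origin. Hence $G_1(0)=F(0)$ and $G_2(0)=G_3(0)=0$.

*Size.* If all $k$ were kept in $G_2$, then $G_1+G_2$ would telescope to $\sum_k\varphi_{s,k}T_{s,k}F=F+O(s^\beta)$. A term omitted at level $u$ can be nonzero at $y\in I$ only if $|F(y)|>u^\beta$. There are two cases.

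- If $|F(y)|>s^\beta$, then $|G(y)|\lesssim|F(y)|+s^\beta+\sum_{u:\,u^\beta<|F(y)|}u^\beta\lesssim|F(y)|$.
- If $|F(y)|\le s^\beta$, nothing is omitted at $y$, so $G(y)=\chi_t(y)\sum_k\varphi_{s,k}(y)F_k(y)$. Each $F_k(y)^2$ in this sum is both $O(s^{2\beta})$ and $O(\sum_jg_{k,a(k),j}(y)^2)$. It is therefore $O(\Phi_{k,a(k)}(y))$.

Consequently $G^2\lesssim F^2+\Phi$, where $\Phi=\sum_{k\in\mathcal A_s}\Phi_{k,a(k)}$. Bounded overlap gives $\Phi\lesssim s^{2\beta}$. Together with (4), this yields
$$N(\Phi)\lesssim\sum_{k\in\mathcal A_s}a(k)+s^{2\beta}\min\{M(t/s)^D,n\}\log n.$$
By minimality of $a(k)$,
$$\sum_{k\in\mathcal A_s}a(k)\lesssim|\mathcal A_s|+\int_I\min(F^2,s^{2\beta})\,d\nu.$$
Now (2) and (5) prove (6).

**Step 6: conclusion.** We have $h\le1$ and $h^{2\beta}N(F^2)\le1$. So (6) gives $\|G^{[h]}\|^2_{\mathbb X}\lesssim\Pi(\log n)^2$ and $G^{[h]}(0)\gtrsim\omega_\beta$. In the normalized dictionary, the squared coefficients of $G^{[h]}$ sum to $O(\Pi(\log n)^2)$. Thus, on $\Omega$,
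$$\omega_\beta^2\lesssim\Pi(\log n)^2\sum_{h\in\mathcal H}\Gamma_h(\mathbb X).$$
Take expectations and apply Lemma 1. The event $\Omega^c$ contributes $O(1/n)\lesssim R^*(P)$. This proves (1). ∎

## Appendix C. Lower bounds and proofs of Theorems 3 and 4

All upper bounds follow from Theorem 2. Under $(H_\tau)$, take $M=\lceil c_0\tau\log n\rceil$ and note that $\Pi(n,M)\lesssim\Pi(n,\tau)\log n$. In part 3 of Theorem 4 take $M=\lceil n^{c_0/\theta}\rceil$, and in part 4 take $M=n$.

Since $\rho_n\ge1$, we may assume that each claimed lower bound exceeds a large constant. The construction uses the confounding idea of Robins and Ritov [19].

### C.1 The common construction

**Parameters.** Let $q\ge1$ be an integer. Let $K=J^D$, where $J$ is an integer larger than a suitable constant. Let $1\le\Pi\le B$ be numbers such that
$$Bq\le n,\qquad\Pi^\mu K^\lambda\lesssim Bq.\tag{7}$$
Put
$$w^2=\frac\Pi{Bq},\qquad s=w^{1/\beta},\qquad t=Js,\qquad\delta=\Pi^{-1/(2\beta'-2)}.$$
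By (7), $t^{2\beta}=K^\lambda w^2\lesssim\Pi^{-\beta/(\beta-1)}$. Hence
$$qw^2\le1,\qquad t^{2\beta-2}\lesssim1/\Pi,\qquad w\lesssim\delta,\qquad\delta^{2\beta'}=\delta^2/\Pi.\tag{8}$$

**Sites and visits.** Write points as $(z,v)\in\mathbb R^D\times\mathbb R$. Translate so that $x=(0,\delta)$, and put $o=(0,0)$. The sites are $z_k=(\ell+2)sk$ for $k\in\{1,\dots,J\}^D$. Site $k$ has the $\ell+1$ *anchors*
$$\big(z_k+(is,0,\dots,0),\,0\big),\qquad1\le i\le\ell+1.$$

Fix $p=(p_k)\in\{0,\frac12,1\}^K$. A *visit* to site $k$ draws a fresh variable $A\sim\mathrm{Bernoulli}(p_k)$.

- If $q=1$, the visit is the single point $(z_k,Aw)$.
- If $q\ge2$, it consists of $q$ copies of that point, then $q$ copies of each anchor, then $q$ copies of $o$.

Its length $\bar q$ is $1$ or $(\ell+3)q$. Sections C.2 to C.4 specify when the visits occur, and hence a design law $P_p$.

**What the oracle can do.** Call $p$ *good* if $S=\{k:p_k=\frac12\}$ has at least $K/4$ elements. For good $p$ there are weights $b_k=O(1/K)$, zero outside $S$, such that $\sum_kb_kQ(z_k)=Q(0)$ for all polynomials $Q$ of degree at most $\ell$.

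To construct them, let $U$ be the vector of monomials of degree at most $\ell$. Put $H=K^{-1}\sum_{k\in S}U(k/J)U(k/J)^\top$ and $b_k=K^{-1}U(0)^\top H^{-1}U(k/J)$ for $k\in S$. The smallest eigenvalue of $H$ is bounded below for large $J$. Otherwise compactness would give a polynomial $Q\ne0$ with $K^{-1}\sum_{k\in S}Q(k/J)^2\to0$ along some sequence. This is impossible: for small $\eta$, the set $\{|Q|\le\eta\}$ eventually contains fewer than $K/8$ grid points.

Let $r\in\Sigma(\beta,L)$ and put
$$\Delta(z)=r(z,w)-r(z,0)=\int_0^w\partial_vr(z,v)\,dv.$$
Taylor's formula gives
$$\Big|\sum_kb_k\Delta(z_k)-\Delta(0)\Big|\lesssim wt^{\beta-1},\qquad\Big|r(x)-r(o)-\frac\delta w\Delta(0)\Big|\lesssim\delta^{\beta'}.\tag{9}$$

For a visit to a site $k\in S$, let $\bar Y_0$ be the mean response at $(z_k,Aw)$, and let $\bar Y_i$ be the mean response at the $i$th anchor. Put
$$W=2(2A-1)\sum_{i=0}^{\ell+1}(-1)^i\binom{\ell+1}i\bar Y_i,$$
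keeping only the term $i=0$ if $q=1$. Then
$$\mathbb EW=\Delta(z_k),\qquad\mathbb EW^2\lesssim1/q.\tag{10}$$
The first identity holds because $A$ is a fair coin. The second bound is clear for $q=1$. For $q\ge2$, use $|\Delta|\lesssim w$, the bound $qw^2\le1$, and the fact that a difference of $r$ of order $\ell+1$ and step $s$ is $O(s^\beta)$.

Suppose that the oracle can estimate both $\sum_kb_k\Delta(z_k)$ and $r(o)$ with mean squared error $O(1/(Bq))=O(w^2/\Pi)$. Then (8) and (9) give
$$R^*(P_p)\lesssim\delta^2/\Pi\qquad\text{for every good }p.\tag{11}$$

**What no estimator can do.** Take a smooth $\psi$ supported in $|z|\le1/2$ with $\psi(0)=1$. Take a smooth, compactly supported $\zeta$ with $\zeta(v)=v$ on $[0,1]$. For $e\in\{0,1\}$, put
$$r_{e,p}(z,v)=c\Big[e\,\zeta(v)+(1-2e)\,w\sum_{k:\,p_k=1}\psi\Big(\frac{z-z_k}s\Big)\Big].$$
For a small constant $c\le\sigma/2$, these functions belong to $\Sigma(\beta,L)$. They vanish at $o$ and at all anchors, and $r_{e,p}(x)=ce\delta$.

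Let the $p_k$ be independent, equal to $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$. Let $\mathbb Q_e$ be the resulting mixture law of the data. Given the times and sites of the visits, different sites are independent under $\mathbb Q_e$.

The data from a site that is visited once have the same law for both values of $e$. Indeed, if $A=0$, the mean response at the site is 0. If $A=1$, then $p_k$ is equally likely to be $\frac12$ or $1$, and the mean response is $cwe$ or $cw(1-e)$ accordingly.

Suppose that $\mathbb Q_0$ and $\mathbb Q_1$ are within $1/2$ in total variation. For any estimator $\tilde r$, possibly randomized, some $e$ then satisfies
$$\mathbb Q_e\big(|\tilde r-ce\delta|\ge c\delta/2\big)\ge1/4.$$
By Chebyshev's inequality, $p$ fails to be good with probability at most $4/K\le1/8$. Therefore
$$R(\tilde r,P_p)\gtrsim\delta^2\qquad\text{for some good }p.\tag{12}$$
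Together, (11) and (12) show that the price is $\gtrsim\Pi$.

**Densities.** The designs below take values in a finite set. Add i.i.d. perturbations to the $X_i$, uniform on a ball of radius $\eta$. This gives joint densities, preserves stationarity and does not increase $\alpha_k$.

For small $\eta$ the original points can be recovered, and the conditional law of the responses moves by $O(\sqrt n\,\eta)$ in total variation. Estimators may be truncated to $[-L,L]$. So all our risk bounds persist when $\eta$ is small enough, depending on $n$.

### C.2 Proof of Theorem 3

Write $\Pi_0=\Pi(n,\tau)$. Put $K_0=\Pi_0$ if $\lambda\ge1$, and $K_0=(n/\Pi_0^\mu)^{1/\lambda}$ if $\lambda<1$. Put $q_0=\min(\tau,n/K_0)$. The definition of $\Pi_0$ gives
$$\Pi_0\le K_0\le n,\qquad\Pi_0^\mu K_0^\lambda\le K_0q_0.\tag{13}$$
Choose $q\asymp q_0$ with $\bar q\le q_0$, and $K=J^D\asymp K_0$ with $K\le K_0/2$. Put $B=K$ and $\Pi=\min(\Pi_0,K)\asymp\Pi_0$. Then (7) holds.

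Visit each site once, in a fixed order, and put all remaining design points at $o$. The visits are independent and have length at most $\tau$, so $P_p\in\mathcal L(\tau)$.

At least $n/2$ observations lie at $o$. By (10), the statistic $\sum_kb_kW_k$ is unbiased for $\sum_kb_k\Delta(z_k)$, with variance $O(1/(Kq))$. Hence (11) holds. Each site is visited once, so $\mathbb Q_0=\mathbb Q_1$ and (12) holds. ∎

### C.3 Proof of Theorem 4, parts 1–3

We first show that, for $B\ge1$,
$$4\bar qB\le n\,a_{2\bar q}\quad\Longrightarrow\quad\rho_n(\mathcal S)\gtrsim\Pi:=\min\big\{B,(qB^{1-\lambda})^\kappa\big\}.\tag{14}$$
Choose $K=J^D$ with $B\Pi\le K\lesssim B\Pi$. Then (7) holds.

**The process.** Take i.i.d. marks $(U_j,k_j,A_j)_{j\in\mathbb Z}$. Here $k_j$ is a uniform site, $A_j\sim\mathrm{Bernoulli}(p_{k_j})$ given $k_j$, and $U_j\sim\mathrm{Bernoulli}(B/n)$ is independent of both. A visit to $k_j$, with bit $A_j$, starts at time $j$ if $U_j=1$ and the preceding $\bar q-1$ values of $U$ are zero. Visits cannot overlap. Outside visits, put $X_i=o$.

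This sequence is strictly stationary. Each $X_i$ depends only on the last $2\bar q-1$ marks, so $\alpha_k=0$ for $k\ge2\bar q$. The future after time $i$ agrees with a process independent of the past unless one of the last $2\bar q$ values of $U$ is 1. So $\alpha_k\le2\bar qB/n\le a_{2\bar q}$ for all $k$, and the mixing condition holds.

**The oracle.** Complete visits can be recognized from the design. A visit starts at a given time with probability $\pi_0\asymp B/n$. For $1\le j\le n-\bar q+1$, put $\xi_j=Kb_{k_j}W_j$ if a visit to a site of $S$ starts at $j$, and $\xi_j=0$ otherwise. By (10),
$$\mathbb E\xi_j=\pi_0\sum_kb_k\Delta(z_k),\qquad\mathbb E\xi_j^2\lesssim\pi_0/q.$$
Terms at distance at least $\bar q$ are independent. Distinct terms at a smaller distance have product zero, hence nonpositive covariance. The average of the $\xi_j/\pi_0$ therefore has variance $O(1/(Bq))$.

A fixed fraction of the observations lies at $o$. This holds surely if $q\ge2$, and with probability $1-O(1/n)$ if $q=1$. Their mean response, taken to be 0 if there are none, estimates $r(o)$ with mean squared error $O(1/n)$. Hence (11) holds.

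**The mixtures.** Reveal all the $(U_j,k_j)$, and complete the visits that are cut by the ends of the sample. Let $N_k$ be the number of visits to site $k$ that meet the sample. Then $\mathbb E N_k(N_k-1)\le(2B/K)^2$.

Sites with $N_k\le1$ contribute nothing to the Kullback–Leibler divergence. At the other sites, reveal $p_k$ as well. The two mean responses then differ by at most $cw$. Therefore
$$\mathrm{KL}(\mathbb Q_0,\mathbb Q_1)\le\frac{qc^2w^2}{2\sigma^2}\sum_k\mathbb E\big[N_k\mathbf 1_{N_k\ge2}\big]\le\frac{2c^2B\Pi}{\sigma^2K}\le\frac12.$$
Pinsker's inequality gives (12), and (14) follows.

**Choice of parameters.** With $B=q^{1/(\mu+2\lambda-1)}$, the lower bound in (14) equals $B$.

- For part 1, fix $q$, let $n\to\infty$, and then let $q\to\infty$.
- For the logarithmic term in part 2, take $q$ to be the integer part of a small multiple of $\log n$.
- For part 3, choose $q$ so that $Bq$ is of order $n^{1/(1+\theta)}$, with a small constant.

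For the remaining term in part 2, take $K_0$ and $q_0$ from (13). Put $q=\lceil q_0\rceil$ and let $B$ be a small multiple of $K_0$. Then $a_{2\bar q}\gtrsim1$, and (14) gives $\rho_n(\mathcal S)\gtrsim\Pi_0^{\mu\kappa}$. ∎

### C.4 Proof of Theorem 4, part 4

Take the design of Section C.2 with sample size and mixing time both equal to $n_0=\lfloor n/4\rfloor$. Then $\Pi\asymp n^\kappa$. Put $\gamma=(4n)^{-\theta}/4$, and let $(U_j)_{j\in\mathbb Z}$ be i.i.d. $\mathrm{Bernoulli}(\gamma/n)$.

An *excursion* starts at $j$ if $U_j=1$ and the preceding $2n$ values of $U$ are zero. It draws an independent copy of the design of length $n_0$ and repeats it periodically for $2n$ steps. Outside excursions, put $X_i=x$. As in Section C.3, the sequence is strictly stationary, with $\alpha_k\le4\gamma$ for all $k$ and $\alpha_k=0$ for $k\ge4n$. Thus $\alpha_k\le k^{-\theta}$.

If at least $n/2$ observations lie at $x$, the oracle averages them. The other case has probability at most $3\gamma$. In that case, the first $n_0$ or the last $n_0$ design points avoid $x$. They then form a full period of one excursion, because excursions are separated by at least one point at $x$. The oracle applies the estimator of Section C.2 to this period. Hence, for good $p$,
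$$R^*(P_p)\lesssim\frac1n+\frac{\gamma\delta^2}\Pi.$$

With probability at least $\gamma/2$, the whole sample lies in one excursion. This event depends only on the $U_j$. On it, each site uses a single bit $A$, so the two conditional mixture laws coincide. The argument for (12) gives $R(\tilde r,P_p)\gtrsim\gamma\delta^2$ for some good $p$. Therefore
$$\rho_n(\mathcal S)\gtrsim\min(n\gamma\delta^2,\Pi).$$
Finally, $n\gamma\delta^2\asymp n^{1-\theta-\kappa/(\beta'-1)}\ge n^\kappa$ when $\theta\le\theta_0$. ∎
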